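\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\textit{Remark}}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{Equilibrium analysis of the three-player General Lotto game with coupled follower budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we solve the General Lotto game with a regulator (R-Lotto) when the followers' budgets are coupled across battlefields. The regulator draws publicly observed head starts under an expected budget, and two followers then compete. Jiao, Niu, and Hong found a Nash--Stackelberg equilibrium (NSE) when each follower has a separate budget on every battlefield. We allow each follower any finite system of linear budget constraints with nonnegative coefficients. We characterize all NSE interventions through finitely many convex programs. They obey a threshold rule, and two intervention vectors always suffice. If the disfavored follower has a bounded number of constraints, an $\varepsilon$-optimal intervention is computable in time polynomial in the input size and $\log(1/\varepsilon)$. For unrestricted constraints, the problem is NP-hard already for $\varepsilon=10^{-5}$. Nevertheless, one convex program always gives a deterministic intervention that holds the disfavored follower to at most $4/3$ of its NSE payoff, and this constant is sharp.
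\end{abstract}

\section{Introduction}

The General Lotto game \cite{hart,kr} is a basic model of competitive resource allocation. Two players spread resources over battlefields under budgets that hold in expectation, and the larger allocation wins each battlefield. Its applications in control and security are surveyed in \cite{survey}.

Recently, Jiao, Niu, and Hong \cite{jnh} added a regulator who grants head starts before the competition. Their multi-battlefield theorem \cite[Theorem 3.2]{jnh} gives a Nash--Stackelberg equilibrium (NSE) of this R-Lotto game when each follower has a fixed budget on every battlefield. The followers therefore cannot move resources between battlefields in response to the regulator. This restriction is adopted in \cite{jnh} because the usual coupled budgets may make the regulator's problem analytically intractable.

The closest results on coupled budgets concern one constraint per follower. Vu and Loiseau \cite{vu} construct and approximate the Nash equilibrium (NE) for exogenous head starts and battlefield-dependent effectiveness. Paarporn, Chandan, Alizadeh, and Marden \cite{chandan,paarporn} optimize a deterministic pre-allocation when effectiveness is the same on all battlefields, and prove that allocating in proportion to the battlefield values is optimal. Several budgets appear in \cite{hetero}, but they belong to different resource types and there are no head starts. Recent complexity results for Blotto games \cite{bg,pk} concern the NE of simultaneous-move games rather than a leader's decision.

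In this paper, we remove the decoupling assumption from the theorem of \cite{jnh}. Global budgets, regional budgets, battlefield caps, and unequal unit costs may all be present together. We work with the shadow prices of the disfavored follower. In these variables, the regulator's Lagrangian is convex on every cell of a hyperplane arrangement, and no closed form of the followers' payoff is needed.

Our contributions are the following:
\begin{itemize}
\item For linear budget constraints with nonnegative coefficients, we characterize all NSE interventions (Theorem~\ref{th:main}). For nested resource pools the solution is explicit (Corollary~\ref{cor:pools}), and pools of size one give back \cite[Theorem 3.2]{jnh}.
\item We give efficient algorithms when two parameters of the coupling are bounded (Theorem~\ref{th:alg}). Unless $\mathrm P=\mathrm{NP}$, neither bound can be dropped (Theorem~\ref{th:hard}).
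\item Without any bound on the coupling, a deterministic intervention found by one convex program holds the disfavored follower to at most $4/3$ of its NSE payoff. No smaller constant is possible (Theorem~\ref{th:det}).
\end{itemize}

Section II defines the game, Section III states the results, Section IV interprets them for the regulator, and Section V concludes. The proofs are in the appendices.

\section{Game formulation}

There are $M$ battlefields with values $v_m>0$ and $\sum_m v_m=1$. We write $v(S)=\sum_{m\in S}v_m$, $\|c\|=\sum_m|c_m|$, $t^+=\max\{t,0\}$, and $t^-=(-t)^+$. The point mass at $t$ is $\delta_t$, and the uniform distribution on $[l,r]$ is $U(l,r)$. The budget sets of Players A and B are
\begin{align*}
\cX&=\{x\in\R_+^M:\textstyle\sum_m\alpha_{km}x_m\le a_k,\ k=1,\dots,K\},\\
\cY&=\{y\in\R_+^M:\textstyle\sum_m\beta_{im}y_m\le b_i,\ i=1,\dots,I\},
\end{align*}
and the regulator, Player C, has budget $\rho$. The following assumption holds throughout.

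\begin{assumption}\label{ass}
The budgets $a_k,b_i,\rho$ are positive and the coefficients $\alpha_{km},\beta_{im}$ are nonnegative. Every battlefield has a positive coefficient in at least one constraint of each follower.
\end{assumption}

\textit{1) Stage 1 (regulation):} Player C selects the distribution of a random vector $C\in\R^M$ with $\E\|C\|\le\rho$. We call such a distribution an \emph{intervention}. Its realization $c$ is announced.

\textit{2) Stage 2 (Lotto subgame with coupled budgets):} Knowing $c$, the followers choose the distributions $F,G$ of independent vectors $X,Y\in\R_+^M$ with $\E X\in\cX$ and $\E Y\in\cY$. Their payoffs are
\[
\Pi_A(F,G;c)=\sum_m v_m\mathbb P(X_m\ge Y_m+c_m),\quad \Pi_B=1-\Pi_A .
\]
Player C receives $\E[w_A\Pi_A+w_B\Pi_B]$, where $w_A,w_B\ge0$ and $w_A+w_B=1$.

A follower \emph{has pools} if its coefficients are $0$ or $1$ and the supports of its constraints, called pools, partition the battlefields. The model of \cite{jnh} is the case in which all pools are singletons. Battlefield-dependent intervention prices $\gamma_m>0$ and winning rules $X_m\ge e_mY_m+c_m$ with $e_m>0$ are also covered, by passing to the variables $\gamma_mX_m$, $\gamma_me_mY_m$, and $\gamma_mc_m$.

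\begin{definition}
An NSE consists of an NE of the subgame for every $c\in\R^M$, together with an intervention that maximizes the payoff of Player C given these responses.
\end{definition}

\section{Equilibrium Solutions}

We first solve the subgame and then the regulator's problem. Afterwards we turn to computation and to deterministic interventions.

\subsection{The NE of the follower subgame}

Let $z\in\R_+^K$ be a vector of prices for the constraints of Player A. Throughout,
\[
\mu_m=\mu_m(z)=\textstyle\sum_k\alpha_{km}z_k
\]
is the resulting unit price on battlefield $m$. For $y\in\cY$, put
\begin{equation}\label{eq:ell}
\ell_m=\bigl(v_m-\sqrt{2v_m\mu_my_m}\bigr)^+,\qquad \tau_m=\ell_m/\mu_m,
\end{equation}
where $\tau_m$ is used only if $\mu_m>0$.

Pricing the budgets is the standard link between Lotto games and all-pay auctions \cite{kr}, and the marginals below have the form found in \cite{vu}. The lemma obtains their parameters from a convex program, for any number of constraints. It is proved in Appendix~\ref{app:sub}.

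\begin{lemma}\label{lem:sub}
For every $c\in\R^M$, the subgame has an NE. The NE payoff $P(c)$ of Player A is continuous and nonincreasing in $c$, and is unchanged if ties go to Player B. It is the value of the convex program
\begin{equation}\label{eq:signed}
\begin{aligned}
\min_{z\ge0,\ s\in[0,1]^M}\ & a^\top z+\sum_m\bigl(v_m(1-s_m)-\mu_mc_m^+\bigr)^+\\
\text{s.t.}\ &\Bigl(s_mc_m^-+\tfrac{v_ms_m^2}{2\mu_m}\Bigr)_{m=1}^M\in\cY,
\end{aligned}
\end{equation}
where $0/0=0$ and $\mu_m=0$ forces $s_m=0$. Every minimizer gives an NE strategy of Player B with marginals
\begin{equation}\label{eq:marg}
(1-s_m)\delta_0+s_mU\bigl(c_m^-,\,c_m^-+s_mv_m/\mu_m\bigr).
\end{equation}
Exchanging the followers and replacing $c$ by $-c$ gives an NE strategy of Player A. For $c\ge0$,
\begin{equation}\label{eq:P}
P(c)=\min_{y\in\cY,\ z\ge0}\Bigl\{a^\top z+\sum_m(\ell_m-\mu_mc_m)^+\Bigr\}.
\end{equation}
\end{lemma}

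The regulator's payoff is thus $w_B+(w_A-w_B)\E P(C)$. If $w_A=w_B$, every intervention is optimal. Otherwise, since ties do not matter and we do not order the followers' budgets, we may name the followers so that $w_A<w_B$. We do so from now on. Player A is then the disfavored follower, and the NSE interventions are those attaining
\[
P^*=\inf\{\E P(C):\ \E\|C\|\le\rho\}.
\]

\subsection{The NSE of the R-Lotto game with coupled budgets}

For a price $\eta>0$ on the regulator's budget, define
\begin{align*}
\Lambda_\eta(y,z)&=a^\top z+\sum_m\ell_m\min\{1,\eta/\mu_m\},\\
\Psi(\eta)&=\min_{y\in\cY,\ z\ge0}\Lambda_\eta(y,z),
\end{align*}
with $\eta/0=\infty$. The minimum is attained, since $\Lambda_\eta$ is continuous and $\Lambda_\eta(y,0)=1$ confines it to $a^\top z\le1$. The function $\Lambda_\eta$ need not be convex. To divide its domain into convex pieces, let
\[
\cS=\bigl\{\{m:\mu_m(z)>1\}:\ z\in\R_+^K\bigr\}.
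\]
This family depends only on the coefficients $\alpha_{km}$. For $S\in\cS$, consider
\begin{equation}\label{eq:cell}
\begin{aligned}
\min_{y\in\cY,\ z\ge0}\ & a^\top z+\sum_{m\notin S}\ell_m+\eta\sum_{m\in S}\tau_m\\
\text{s.t.}\ &\mu_m\ge\eta\ (m\in S),\quad \mu_m\le\eta\ (m\notin S).
\end{aligned}
\end{equation}
Finally, let $\cC(\eta)$ be the set of vectors $c$ such that, for some minimizer $(y,z)$ of $\Lambda_\eta$ and all $m$,
\begin{equation}\label{eq:rule}
c_m\in\begin{cases}
\{0\},&\mu_m<\eta,\\
[0,\tau_m],&\mu_m=\eta,\\
\{\tau_m\},&\mu_m>\eta.
\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold and $w_A<w_B$.
\begin{itemize}
\item[(i)] The programs \eqref{eq:cell} are convex, and there are at most $\sum_{j=0}^K\binom Mj$ of them. Their smallest value is $\Psi(\eta)$, and the solutions attaining this value are exactly the minimizers of $\Lambda_\eta$.
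\item[(ii)] The concave function $\Psi(\eta)-\eta\rho$ has a maximizer $\eta_0>0$, and $P^*=\Psi(\eta_0)-\eta_0\rho$.
\item[(iii)] An intervention belongs to an NSE if and only if $\E\|C\|=\rho$ and $C\in\cC(\eta_0)$ almost surely.
\item[(iv)] The set $\cC(\eta_0)$ has elements $\underline c,\overline c$ of smallest and largest norm, and $\|\underline c\|\le\rho\le\|\overline c\|$. Hence $p\delta_{\overline c}+(1-p)\delta_{\underline c}$ is an NSE intervention, where $p\in[0,1]$ solves $p\|\overline c\|+(1-p)\|\underline c\|=\rho$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Rule \eqref{eq:rule} compares two prices. The regulator acts where a unit of resource costs Player A more than it costs the regulator. There it supplies the head start $\tau_m$ that just removes the battlefield's term from \eqref{eq:P}.

Two cases can be made more explicit. First, suppose that the followers have pools $\mathcal A_k$ and $\mathcal B_i$, and that each $\mathcal B_i$ lies inside some $\mathcal A_k$. We call such pools \emph{nested}. Put $d_m=b_i/v(\mathcal B_i)$ for $m\in\mathcal B_i$, and define
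\begin{align*}
R_k(T)&=\sum_{m\in\mathcal A_k}v_m\bigl(T-\sqrt{2d_mT}\bigr)^+,\\
P_k^0&=\inf_{T>0}\frac{a_k+R_k(T)}{T},\qquad
\eta_k=\sup_{R_k(T)>0}\frac{P_k^0-a_k/T}{R_k(T)}.
\end{align*}
Let $T_k(\eta)$ minimize the strictly convex function $a_k/T+\eta R_k(T)$ over $T>0$.

\begin{corollary}\label{cor:pools}
For nested pools, there are $\eta_0>0$ and $p_k\in[0,1]$ such that $p_k=1$ if $\eta_k>\eta_0$, $p_k=0$ if $\eta_k<\eta_0$, and $\sum_kp_kR_k(T_k(\eta_0))=\rho$. An NSE intervention activates pool $\mathcal A_k$ with probability $p_k$, sets
\[
c_m=v_m\Bigl(T_k(\eta_0)-\sqrt{2d_mT_k(\eta_0)}\Bigr)^+,\quad m\in\mathcal A_k,
\]
on the active pools, and sets $c_m=0$ elsewhere.
\end{corollary}

Second, suppose that each follower has one global budget, with arbitrary unit costs $\alpha_m,\beta_m>0$.

\begin{corollary}\label{cor:global}
Let $K=I=1$. For every nonzero $c\in\cC(\eta_0)$, there are $z,\theta>0$ such that $c_m=0$ if $\alpha_mz<\eta_0$, and
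\[
c_m=\frac{v_m}{\alpha_mz}\Bigl(1-\frac{\theta}{\beta_m}\Bigr)^+\quad\text{if }\alpha_mz>\eta_0 .
\]
If $\alpha_mz=\eta_0$, then $c_m$ lies between these two values.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\begin{remark}
For singleton pools, substitute $v_mT=b_m(1+q)^2/2$ with $q>1$. The first-order condition for $T$ becomes $q(1+q)^3=4v_ma_m/(\eta b_m^2)$, and the head start is $b_m(q^2-1)/2$. These are the formulas of \cite[Theorem 3.2]{jnh}, whose case $w_A>w_B$ follows by exchanging the followers. The use of two-point distributions to attain a concave envelope is taken from that paper. With larger pools, one draw activates all battlefields of a pool together.
\end{remark}

\subsection{The complexity of computing the NSE}

Let the data be rational with total bit length $n$, and let $\varepsilon\in(0,1)$. An intervention is \emph{$\varepsilon$-optimal} if $\E P(C)\le P^*+\varepsilon$. An algorithm must return it as a finite list of rational vectors and probabilities.

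An instance has \emph{type $(\kappa,\nu)$} if it is given with a partition of the battlefields into blocks such that:
\begin{itemize}
\item each constraint of A involves only one block, and each block is involved in at most $\kappa$ constraints of A;
\item at most $\nu$ constraints of B involve more than one block.
\end{itemize}
Every instance has type $(K,0)$, with one block. The model of \cite{jnh} and the models of both corollaries have type $(1,0)$.

\begin{theorem}\label{th:alg}
Fix $\kappa$ and $\nu$. An $\varepsilon$-optimal intervention supported on at most two vectors can be computed
\begin{itemize}
\item[(i)] in time polynomial in $n$ and $\log(1/\varepsilon)$ for type $(\kappa,0)$;
\item[(ii)] in time polynomial in $n$ and $1/\varepsilon$ for type $(\kappa,\nu)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

\begin{theorem}\label{th:hard}
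Unless $\mathrm P=\mathrm{NP}$, an $\varepsilon$-optimal intervention cannot be computed
\begin{itemize}
\item[(i)] in time polynomial in $n$ and $\log(1/\varepsilon)$, even if A has singleton pools and B has a single pool;
\item[(ii)] in time polynomial in $n$ for $\varepsilon=10^{-5}$, even if both followers have pools and all values $v_m$ are equal.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hard}.
\end{IEEEproof}

\begin{remark}
The instances in Theorem~\ref{th:hard}(i) have type $(1,1)$, so Theorem~\ref{th:alg}(i) does not extend to $\nu=1$ unless $\mathrm P=\mathrm{NP}$. Those in Theorem~\ref{th:hard}(ii) have both type $(K,0)$ and type $(1,I)$, so Theorem~\ref{th:alg}(ii) needs bounds on both parameters.
\end{remark}

\subsection{Deterministic interventions}

A regulator may face an instance that is too hard to solve, or may be unable to randomize. Let $\omega(y,c)=y+c+\sqrt{y^2+2yc}$, and consider
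\begin{equation}\label{eq:relax}
\begin{aligned}
\min\ & a^\top z+\sum_m\Bigl(v_m-\sqrt{v_m\mu_m\,\omega(y_m,c_m)}\Bigr)^+\\
\text{s.t.}\ & y\in\cY,\quad z\ge0,\quad c\ge0,\quad \|c\|\le\rho .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:det}
Let Assumption~\ref{ass} hold and $w_A<w_B$. Program \eqref{eq:relax} is convex. Its value $Q$ and the component $\hat c$ of any minimizer satisfy
\[
Q\le P^*\le P(\hat c)\le\tfrac43Q .
\]
For every $r<4/3$, there is a single-battlefield instance in which $P(c)>rP^*$ for all $c$ with $\|c\|\le\rho$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:det}.
\end{IEEEproof}

\section{Decision-making guidance for regulator}

\subsection{Global budgets with equal unit costs}

The five-battlefield example of \cite{jnh} has $a_m=1.5$, $b_m=1$, and $\rho=1$. There the regulator concentrates on the valuable battlefields and abandons the others. Now let each follower move its resources freely, so that there are two single pools with $a=7.5$ and $b=5$.

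In Corollary~\ref{cor:pools}, we have $P_1^0=2/3$. With $T=10t^2$,
\[
\eta_1=\sup_{t>1}\frac{8t^2-9}{120t^3(t-1)} .
\]
The supremum is attained at the root $t\approx1.205$ of $16t^3-8t^2-36t+27$. The regulator therefore plays $c\approx2.471\,v$ with probability about $0.405$, and otherwise does nothing. No battlefield is abandoned, and $P^*\approx0.606$. The best deterministic choice is $c=v$ by \cite[Theorem 3.1]{paarporn}, and it leaves Player A with $8/13\approx0.615$. Thus the advice to concentrate on valuable battlefields depends on the followers' resources being immobile.

\subsection{Global budgets with unequal unit costs}

By Corollary~\ref{cor:global}, each realization supports the battlefields where both unit costs $\alpha_m$ and $\beta_m$ exceed their thresholds, up to ties. The thresholds are common to all battlefields. Given the thresholds, the value of a battlefield only scales its head start. The regulator should therefore look for battlefields that are expensive for both followers.

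\section{Conclusion}

We characterized the NSE interventions of the R-Lotto game under linear follower budgets with nonnegative coefficients, removing the decoupling assumption of \cite{jnh}. They follow a price threshold, and two vectors suffice. The problem can be approximated efficiently to any accuracy for bounded types, and is NP-hard at a fixed accuracy in general. A deterministic intervention always comes within the sharp factor $4/3$ in the payoff of the disfavored follower.

\appendices

\section{The proof of Lemma~\ref{lem:sub}}\label{app:sub}

\emph{Ties.} Let $\Pi_A^>$ be the payoff of A when ties go to B. Fix $x^\circ\in\cX$ with positive coordinates, and $\sigma\in(0,1)$. Given a strategy $F$, let $F'$ play $0$ with probability $\sigma$ and $X+\sigma x^\circ$ otherwise. Its mean is at most $(1-\sigma)\E X+\sigma x^\circ\in\cX$, so it is feasible. Both $\Pi_A^>(F',G;c)$ and $\Pi_A(F',G;c+\sigma x^\circ)$ are at least $(1-\sigma)\Pi_A(F,G;c)$. The first bound gives
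\begin{equation}\label{eq:tie}
\sup_F\Pi_A(F,G;c)=\sup_F\Pi_A^>(F,G;c)\quad\text{for every }G.
\end{equation}
The same argument applies to B. Hence the payoff that a strategy guarantees is the same under both tie rules, and the followers' roles can be exchanged.

\emph{Existence.} Both strategy sets are convex and weakly compact. Indeed, bounded means give tightness, and the constraints are weakly lower semicontinuous. The payoff $\Pi_A$ is affine in each strategy and upper semicontinuous in $F$. Under these conditions, Kneser's minimax theorem \cite{kneser} gives $\max_F\inf_G\Pi_A=\inf_G\max_F\Pi_A$. Since $\Pi_A^>$ is lower semicontinuous in $G$, \eqref{eq:tie} shows that the last infimum is attained. Thus an NE exists, and every pair of optimal strategies is one.

The value $P$ is nonincreasing because $\Pi_A$ is. Together with $P(c+\sigma x^\circ)\ge P(c)-\sigma$, this gives continuity.

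\emph{Upper bound.} Let $(z,s)$ be feasible in \eqref{eq:signed}. The constraint says that the marginals \eqref{eq:marg} have their mean vector in $\cY$. Their distribution functions $G_m$ satisfy, for $t\ge0$,
\[
v_mG_m(t-c_m)\le\bigl(v_m(1-s_m)-\mu_mc_m^+\bigr)^++\mu_mt .
\]
Indeed, the left side vanishes if $t<c_m^+$, and is at most $v_m(1-s_m)+\mu_m(t-c_m^+)$ otherwise. Every feasible $X$ has $\sum_m\mu_m\E X_m\le a^\top z$. So \eqref{eq:marg} holds A to at most the objective value of $(z,s)$.

\emph{Lower bound.} Let $G$ be optimal for B, with marginal distribution functions $G_m$. A best response maximizes an affine function under $K$ affine constraints, all of which $X=0$ satisfies strictly. Lagrange duality \cite[Section 8.6]{luen} therefore gives $z\ge0$ with $P(c)=a^\top z+\sum_mu_m$, where
\[
u_m=\sup_{t\ge0}\{v_mG_m(t-c_m)-\mu_mt\}\ge0 .
\]
Put $s_m=(1-(u_m+\mu_mc_m^+)/v_m)^+\in[0,1]$. Then $(v_m(1-s_m)-\mu_mc_m^+)^+\le u_m$. If $s_m>0$, the allocation $c_m^++t$ shows that
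\[
1-G_m(c_m^-+t)\ge s_m-\mu_mt/v_m\quad\text{for all }t\ge0 .
\]
This forces $\mu_m>0$, and integrating $1-G_m$ gives $\E Y_m\ge s_mc_m^-+v_ms_m^2/(2\mu_m)$. Hence $(z,s)$ is feasible, with objective value at most $P(c)$. This proves \eqref{eq:signed} and the optimality of \eqref{eq:marg}. The program is convex because $s^2/\mu$ is convex and $\beta_{im}\ge0$.

For $c\ge0$, the substitutions $y_m=v_ms_m^2/(2\mu_m)$ and $s_m=\min\{1,\sqrt{2\mu_my_m/v_m}\}$ each preserve feasibility and give $\ell_m=v_m(1-s_m)$. This proves \eqref{eq:P}.

\section{The proof of Theorem~\ref{th:main}}\label{app:main}

First, we prove (i). The geometric mean is concave, so $\ell_m$ is convex in $(y,z)$. The function
\[
\phi(y,T)=(T-\sqrt{2yT})^+=\sqrt T\,(\sqrt T-\sqrt{2y})^+
\]
is convex on $\R_+^2$ and nondecreasing in $T$. Since $v_m/\mu_m$ is convex in $z$ where $\mu_m>0$, the function $\tau_m=\phi(y_m,v_m/\mu_m)$ is convex there. Thus \eqref{eq:cell} is a convex program.

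Its objective equals $\Lambda_\eta$ on its feasible set. These sets cover $\cY\times\R_+^K$, because $(y,z)$ is feasible for $S=\{m:\mu_m(z/\eta)>1\}$. If $z$ defines a set $S\in\cS$, then so does $(1-\sigma)z$ for small $\sigma>0$, and this point lies on none of the hyperplanes $\mu_m=1$. Distinct sets thus come from distinct regions of an arrangement of $M$ hyperplanes in $\R^K$. There are at most $\sum_{j=0}^K\binom Mj$ regions \cite{buck}. This proves (i).

Next, fix $(y,z)$. The minimum of $(\ell_m-\mu_mc_m)^++\eta c_m$ over $c_m\ge0$ is $\ell_m\min\{1,\eta/\mu_m\}$, and it is attained exactly on the set \eqref{eq:rule}. By \eqref{eq:P}, it follows that
\begin{equation}\label{eq:lag}
\Psi(\eta)=\min_c\{P(c)+\eta\|c\|\}
\end{equation}
over $c\ge0$, and that $\cC(\eta)$ is the set of minimizers. Replacing a negative coordinate by zero lowers $\|c\|$ and does not raise $P$, so the same holds over $\R^M$. In particular, $\Psi$ is concave and continuous on $(0,\infty)$. The set $\cC(\eta)$ is nonempty and compact, with $\|c\|\le1/\eta$ on it. Taking expectations, every intervention satisfies
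\begin{equation}\label{eq:weak}
\E P(C)\ge\Psi(\eta)-\eta\rho,
\end{equation}
with equality if and only if $\E\|C\|=\rho$ and $C\in\cC(\eta)$ almost surely.

We now find $\eta_0$. The choice $z=\sqrt\eta\,(1,\dots,1)$ shows that $\Psi(\eta)\to0$ as $\eta\to0$. By \eqref{eq:P} and monotonicity, $P$ is positive, so it has a positive minimum on $\{\|c\|\le2\rho\}$. Hence \eqref{eq:lag} gives $\Psi(\eta)\ge2\eta\rho$ for small $\eta$. The function $\Psi(\eta)-\eta\rho$ is therefore positive somewhere, tends to zero at $0$, and is nonpositive for $\eta\ge1/\rho$. It has a maximizer $\eta_0>0$.

Finally, for any $\eta>0$ and $c\in\cC(\eta)$,
\begin{align*}
\Psi(\eta_0)&\le\Psi(\eta)+(\eta_0-\eta)\|c\|,\\
\Psi(\eta)&\le\Psi(\eta_0)+(\eta-\eta_0)\rho .
\end{align*}
Adding gives $(\eta-\eta_0)(\rho-\|c\|)\ge0$. Let $\eta$ tend to $\eta_0$ from each side, and pass to convergent subsequences of the vectors $c$. By continuity of $P$ and $\Psi$, the limits lie in $\cC(\eta_0)$. One has norm at most $\rho$, and the other has norm at least $\rho$. So the mixture in (iv) exists and gives equality in \eqref{eq:weak} at $\eta_0$. This proves (ii) and (iv), and the equality condition gives (iii).

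\section{The proofs of Corollaries~\ref{cor:pools} and~\ref{cor:global}}\label{app:cor}

For nested pools, $\mu_m$ is constant on each $\mathcal B_i$. There, $\ell_m/v_m$ is one and the same convex nonincreasing function of $y_m/v_m$. By Jensen's inequality, $y_m=v_md_m$ minimizes $\Lambda_\eta(\cdot,z)$ for every $z$. With $z_k=1/T$, pool $\mathcal A_k$ then contributes
\[
\min\bigl\{(a_k+R_k(T))/T,\ a_k/T+\eta R_k(T)\bigr\},
\]
and $z_k=0$ is the limit $T\to\infty$. Therefore
\[
\Psi(\eta)=\sum_k\min\{P_k^0,\psi_k(\eta)\},
\]
where $\psi_k(\eta)=\min_T\{a_k/T+\eta R_k(T)\}$ is continuous.

Since $P_k^0>0$, we have $\eta_k>0$. The ratio defining $\eta_k$ is at most $1/T$, and $R_k(T)>0$ requires $T>2\min_md_m$, so $\eta_k<\infty$. If $R_k(T)=0$, then $a_k/T\ge P_k^0$. Hence $\psi_k(\eta)<P_k^0$ exactly when $\eta<\eta_k$, and continuity gives $\psi_k(\eta_k)=P_k^0$.

The unique minimizer $T_k(\eta)$ is continuous in $\eta$ and tends to infinity as $\eta\to0$. So $\sum_{k:\eta_k>\eta}R_k(T_k(\eta))$ tends to infinity at $0$, vanishes for large $\eta$, and is continuous except for jumps at the points $\eta_k$. The free probabilities $p_k$ fill these jumps, which gives $\eta_0$ and $p_k$. By \eqref{eq:P}, every realization of the stated intervention has $P(c)+\eta_0\|c\|\le\Psi(\eta_0)$. Equality thus holds in \eqref{eq:weak}, which proves Corollary~\ref{cor:pools}.

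For Corollary~\ref{cor:global}, let $(y,z)$ be a minimizer that yields $c\ne0$. Then $z>0$. The numbers $s_m=1-\ell_m/v_m$ minimize $\sum_mv_m(1-s_m)\min\{1,\eta_0/\mu_m\}$ over $[0,1]^M$ subject to $\sum_m\beta_mv_ms_m^2/(2\mu_m)\le b$. This convex program has a multiplier $\lambda\ge0$, since $s=0$ satisfies the constraint strictly. If $\lambda=0$, then all $s_m=1$ and $c=0$. So $\lambda>0$, and
\[
s_m=\min\Bigl\{1,\frac{\min\{\mu_m,\eta_0\}}{\lambda\beta_m}\Bigr\}.
\]
Substituting in \eqref{eq:rule} proves the claim with $\theta=\eta_0/\lambda$.

\section{The proof of Theorem~\ref{th:alg}}\label{app:alg}

We use the following consequence of the ellipsoid method \cite[Chapter 4]{gls}. Let a convex function on a full-dimensional rational polytope take values in $[0,3]$, and let it be computable to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$. Then a rational feasible point within $\zeta$ of the minimum value can be found in such time.

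Put $\zeta=\varepsilon/2$. We first find, for a given rational $\eta>0$, a rational $c\ge0$ with
\begin{equation}\label{eq:oracle}
P(c)+\eta\|c\|\le\Psi(\eta)+\zeta .
\end{equation}
It suffices to find a feasible $(y,z)$ with $\Lambda_\eta(y,z)\le\Psi(\eta)+2\zeta/3$. Indeed, set $c_m=0$ where $\mu_m\le\eta$, and elsewhere round $\tau_m$ up by at most $\zeta/(3M\eta)$. Then \eqref{eq:P} gives \eqref{eq:oracle}.

\emph{Type $(\kappa,0)$.} The minimization of $\Lambda_\eta$ separates over the blocks. Each block has at most $(M+1)^\kappa$ programs \eqref{eq:cell}. We list them by adding one hyperplane at a time and testing the possible sign patterns by linear programming. Their feasible sets are full-dimensional, by the perturbation in Appendix~\ref{app:main}.

Add the constraint $a^\top z\le2$, and discard the programs that lose full dimension. A minimizer has $a^\top z\le1$, so the program containing it is kept. The objectives now lie in $[0,3]$. Solve each program to accuracy $\zeta/(6M)$, and select the best solution in each block, comparing values to the same accuracy. The total error is at most $\zeta/3$.

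\emph{Type $(\kappa,\nu)$.} We use rounding and dynamic programming, as for the knapsack problem \cite{ik}. Let $N=\lceil4M/\zeta\rceil$. Divide each budget of B that involves several blocks into $N$ equal units, and require every block to receive a positive integer number of them.

This requirement costs at most $\zeta/3$. To see this, take a minimizer $(y,z)$, put $\sigma=M/N\le\zeta/4$, and pass to $((1-\sigma)y,\ z/(1-\sigma))$. Every $\ell_m$ is unchanged, and no factor $\min\{1,\eta/\mu_m\}$ increases. The term $a^\top z\le1$ grows by at most $\sigma/(1-\sigma)\le\zeta/3$. At least $M$ units of each divided budget are now free, which is enough to round up the share of every block.

For each block and each of the at most $N^\nu$ vectors of shares, solve the block problem as above. A dynamic program over the blocks, whose state is the vector of units already used, selects the best feasible combination. It has at most $(N+1)^\nu$ states per block, and the total error is at most $2\zeta/3$.

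\emph{Meeting the budget.} By \eqref{eq:weak} and \eqref{eq:oracle}, the vector found at $\eta$ satisfies
\begin{equation}\label{eq:bis}
P(c)\le P^*+\zeta+\eta(\rho-\|c\|).
\end{equation}
At $\eta=2/\rho$, \eqref{eq:oracle} gives $\|c\|\le\rho$. If $\|c\|\le\rho$ also at $\eta=\zeta/\rho$, then that vector is $\varepsilon$-optimal by \eqref{eq:bis}.

Otherwise, $O(\log(4/\varepsilon))$ bisection steps give $\eta'<\eta''\le\eta'+\zeta/\rho$ whose vectors satisfy $\|c'\|>\rho\ge\|c''\|$. Choose $p$ with $p\|c'\|+(1-p)\|c''\|=\rho$. By \eqref{eq:bis}, the mixture has
\[
\E P(C)\le P^*+\zeta+(\eta''-\eta')(1-p)(\rho-\|c''\|)\le P^*+\varepsilon .
\]

\section{The proof of Theorem~\ref{th:hard}}\label{app:hard}

S-shaped returns are a known source of hardness in resource allocation \cite{ub}. The next lemma shows that the followers' equilibrium encodes an exact covering problem, with a quantitative gap.

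\begin{lemma}\label{lem:gap}
Let the followers have pools $\mathcal A_k$ and $\mathcal B_i$, with $a_k=v(\mathcal A_k)$. Put $\bar b=\sum_ib_i$, $\rho=4\bar b$, and
\[
\Delta=\min_S\sum_i\Bigl(\sqrt{4b_i}-\sqrt{v(S\cap\mathcal B_i)}\Bigr)^2,
\]
where $S$ ranges over the unions of pools of A. Then $P^*\ge1-2\bar b+\Delta/24$, with equality if $\Delta=0$.
\end{lemma}
\begin{IEEEproof}
Take a minimizer $(y,z)$ of $\Lambda_{1/3}$. By monotonicity, we may assume that $y$ exhausts every budget. Put $u_m=2\sqrt{y_m/v_m}$. Then $\sum_{m\in\mathcal B_i}v_mu_m^2=4b_i$ and $a^\top z=\sum_mv_m\mu_m$. Hence
\[
\Psi(\tfrac13)+\tfrac23\bar b-1=\sum_mv_mD(\mu_m,u_m),
\]
where
\[
D(\mu,u)=\mu+\bigl(1-u\sqrt{\mu/2}\bigr)^+\min\{1,\tfrac1{3\mu}\}+\tfrac{u^2}6-1 .
\]
If $\mu\le1/3$, dropping the positive part gives
\[
D\ge\bigl(\sqrt\mu-u/\sqrt8\bigr)^2+u^2/24\ge u^2/24 .
\]
If $\mu>1/3$, put $t=1/\sqrt{2\mu}$. In the same way,
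\begin{align*}
D&\ge\tfrac1{2t^2}+\tfrac{2t^2}3-\tfrac{ut}3+\tfrac{u^2}6-1
=\tfrac12(t-\tfrac1t)^2+\tfrac16(u-t)^2\\
&\ge\tfrac12(t-1)^2+\tfrac16(u-t)^2\ge\tfrac18(u-1)^2,
\end{align*}
where the last step is the Cauchy--Schwarz inequality.

The set $S=\{m:\mu_m>1/3\}$ is a union of pools of A, and in both cases $D(\mu_m,u_m)\ge(u_m-\mathbf 1_S(m))^2/24$. The triangle inequality in the Euclidean norm with weights $v_m$ gives
\[
\sum_{m\in\mathcal B_i}v_m(u_m-\mathbf 1_S(m))^2\ge\Bigl(\sqrt{4b_i}-\sqrt{v(S\cap\mathcal B_i)}\Bigr)^2 .
\]
Summing over $i$ and applying \eqref{eq:weak} with $\eta=1/3$ proves the lower bound.

If $S$ attains $\Delta=0$, set $(y_m,\mu_m,c_m)=(v_m/4,1/2,v_m)$ on $S$ and $(0,0,0)$ elsewhere. Then $y\in\cY$, $\|c\|=v(S)=\rho$, and $\ell_m=\mu_mc_m$ on $S$. By \eqref{eq:P}, $P(c)\le v(S)/2+1-v(S)=1-2\bar b$.
\end{IEEEproof}

Given an $\varepsilon$-optimal intervention, replace its vectors by their positive parts and evaluate them with the convex program \eqref{eq:P}. This yields a number in $[P^*,P^*+2\varepsilon]$ in polynomial time. It therefore suffices to produce NP-hard gaps in $P^*$ that exceed $2\varepsilon$.

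For (i), we use the NP-complete Partition problem \cite{karp}. Given positive integers $n_1,\dots,n_M$ with sum $W$, it asks for a subset with sum $W/2$. Let A have singleton pools with $a_m=v_m=n_m/W$. Let B have one pool with budget $1/8$, and let $\rho=1/2$.

If a partition exists, Lemma~\ref{lem:gap} gives $P^*=3/4$. Otherwise $|v(S)-1/2|\ge1/(2W)$ for every $S$. Since $(\sqrt{1/2}+\sqrt{v(S)})^2<3$, we get $\Delta\ge1/(12W^2)$ and $P^*\ge3/4+1/(288W^2)$. Taking $\varepsilon=1/(600W^2)$ proves (i).

For (ii), we use H{\aa}stad's theorem \cite{hastad}. For every $\sigma>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than a fraction $7/8+\sigma$ of the clauses. We take this fraction to be $8/9$.

Given $q$ clauses, create $11q$ labeled battlefields of value $v_0=1/(11q)$. A clause with literals $l_1,l_2,l_3$ receives four pools of B:
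\begin{itemize}
\item one pool with budget $3v_0/4$ and five battlefields, labeled by $l_1,l_2,l_3$ and two labels used nowhere else;
\item for each $j=1,2,3$, one pool with budget $v_0/4$ and two battlefields, labeled by $l_j$ and its negation.
\end{itemize}
The battlefields with a common label form a pool of A. Choose $a_k$ and $\rho$ as in Lemma~\ref{lem:gap}. A union $S$ of pools of A is a choice of labels. A pool of B contributes zero to the sum defining $\Delta$ exactly when three of its five labels, or one of its two labels, are chosen. Otherwise it contributes at least $(2-\sqrt3)^2v_0$.

If the formula is satisfiable, choose the true literals and complete each clause to three labels with its private labels. Then $\Delta=0$. Conversely, given $S$, declare a variable true when its positive literal is chosen. A clause whose four pools all contribute zero is then satisfied. So if every assignment violates at least $q/9$ clauses,
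\[
\frac\Delta{24}\ge\frac{(2-\sqrt3)^2}{24\cdot99}>3\cdot10^{-5}.
\]
This proves (ii).

\section{The proof of Theorem~\ref{th:det}}\label{app:det}

The function $\omega(y,c)=y+c+\sqrt{y(y+2c)}$ is concave on $\R_+^2$. The geometric mean is concave and nondecreasing in each argument, so \eqref{eq:relax} is convex. Its minimum is attained, since we may restrict it to $a^\top z\le1$.

Fix a battlefield and omit its index. Squaring shows that $\omega=c+\sqrt{2y\omega}$. Put $t=\sqrt{\mu\omega/v}$ and $\xi=c/\omega\in[0,1]$, with $\xi=0$ if $\omega=0$. Then
\[
(\ell-\mu c)^+=v\bigl(1-(1-\xi)t-\xi t^2\bigr)^+ .
\]
Considering $t\le1$ and $t\ge1$ separately gives
\begin{equation}\label{eq:sand}
v(1-t)^+\le(\ell-\mu c)^+\le v(1-t^2)^+ .
\end{equation}
The left side is the battlefield's term in \eqref{eq:relax}.

Take the two vectors of Theorem~\ref{th:main}(iv), each with a minimizer $(y,z)$ of \eqref{eq:P}. The average of the two triples $(y,z,c)$, with weights $p$ and $1-p$, is feasible in \eqref{eq:relax}. Convexity and \eqref{eq:sand} give $Q\le P^*$. Also $P^*\le P(\hat c)$, because $\delta_{\hat c}$ is an intervention.

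Now let $(\hat y,\hat z,\hat c)$ minimize \eqref{eq:relax}, with corresponding numbers $t_m$. Use $(\hat y,4\hat z/3)$ in \eqref{eq:P}, which multiplies each $t_m^2$ by $4/3$. Since $\frac43(1-t)-(1-\frac43t^2)=\frac13(2t-1)^2\ge0$, \eqref{eq:sand} gives
\begin{align*}
P(\hat c)&\le\tfrac43a^\top\hat z+\sum_mv_m(1-\tfrac43t_m^2)^+\\
&\le\tfrac43\Bigl(a^\top\hat z+\sum_mv_m(1-t_m)^+\Bigr)=\tfrac43Q .
\end{align*}

For sharpness, take one battlefield with unit coefficients and $a=\rho=1$. Every $c\le1$ satisfies
\[
P(c)\ge P(1)=\min_{z\ge0}\{z+(1-\sqrt{2bz}-z)^+\}\ge1-\sqrt{2b}.
\]
On the other hand, $z=1/2$ in \eqref{eq:P} gives $P(2)\le1/2$. The intervention $\frac12\delta_0+\frac12\delta_2$ therefore shows that $P^*\le3/4$. Letting $b\to0$ proves the last claim.

\end{document}
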